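# Hardness of Sampling under Log-Sobolev and Poincaré Inequalities in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-Sobolev and Poincaré inequalities are the standard assumptions for sampling beyond log-concavity. Known samplers use a number of queries nearly linear in the condition number $\kappa$, but the known linear lower bound requires a dimension that grows with $\kappa$. We determine the query complexity in fixed dimension, with a mode of the target given. For every fixed $d\ge7$, sampling to constant accuracy under a log-Sobolev inequality takes $\Theta(\kappa\log\log\kappa)$ queries. Under a Poincaré inequality, total variation error $\varepsilon\ge\exp(-\kappa^{1/5})$ takes $\Theta(\kappa\log(\kappa/\varepsilon))$ queries. The logarithmic factors in these mixing-time bounds are therefore unavoidable for every algorithm. We also determine both complexities in every fixed dimension and down to arbitrarily small error, up to powers of $\log\kappa$. The main hard targets concentrate near randomly oriented three-dimensional sheets that meet at hidden points.

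## 1 Introduction

Drawing a sample from a density $\pi\propto e^{-V}$, given access to $V$ and its gradient, is a basic task in Bayesian inference and generative modeling. Many guarantees for this task replace convexity of $V$ by a log-Sobolev or Poincaré inequality [1, 4, 16]. The cost then depends on a condition number $\kappa$, the product of the smoothness of $V$ and the constant in the inequality. Markov chain methods pay about $\kappa$ queries each time they halve their divergence from the target.

For strongly log-concave targets in low dimension, this is far from optimal. The query complexity at constant accuracy is $\Theta(\log\log\kappa)$ on the line [7] and $\Theta(\log\kappa)$ in every fixed dimension $d\ge2$ [5]. For log-Sobolev targets, Zhou and Suzuki [17] recently proved an $\Omega(\kappa)$ lower bound when $d\gtrsim\log^2\kappa$. That bound leaves room for much faster samplers in fixed dimension. It also does not decide whether the logarithmic factors in the upper bounds are needed.

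This leads to our question: *How many queries does sampling under a functional inequality require in fixed dimension?* We show that, at constant accuracy, Markov chains are optimal up to a constant factor in every fixed dimension $d\ge7$. The complexity is superlinear in $\kappa$ and differs between the two inequalities. We further show that the cost of high accuracy multiplies $\kappa$. Up to logarithms, linear dependence on $\kappa$ begins in dimension two, and its product with $\log(1/\varepsilon)$ begins in dimension three.

## 2 Background

### 2.1 Basic Notation

We write $|x|$ for the Euclidean norm and $\langle x\rangle=(1+|x|^2)^{1/2}$. The mean of $f$ under a probability measure $\mu$ is $\mu f$. Its Lebesgue average is $f_K$ over a set $K$, and $f_a$ over the unit ball centered at a point $a$. For a function $g\ge0$, put
$$\mathcal E_g(f)=\int|\nabla f|^2g\,dx,\qquad [g](x)=|\nabla g(x)|+\|\nabla^2g(x)\|.$$
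Positive constants $c,C$, and those implicit in $\asymp$, depend only on the dimension and may change between occurrences. Throughout, $\ell=\log(1/\varepsilon)$ and $\kappa$ exceeds a sufficiently large constant.

### 2.2 Sampling Setting

The constants $C_{\rm PI}(\mu)\le C_{\rm LS}(\mu)$ are the least numbers such that, for all bounded Lipschitz $f$,
$$\operatorname{Var}_\mu f\le C_{\rm PI}\int|\nabla f|^2d\mu,\qquad \operatorname{Ent}_\mu(f^2)\le 2C_{\rm LS}\int|\nabla f|^2d\mu .$$
Here $\operatorname{Ent}_\mu(g)=\mu(g\log g)-\mu g\log\mu g$.

**Definition 2.1 (Query complexity).** Consider potentials $V:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient, a global minimum at the origin, and $C_{\rm LS}(\pi)\le\kappa$, where $\pi\propto e^{-V}$. A query at $x$ returns $V(x)$ and $\nabla V(x)$. Let $Q^{\rm LS}_d(\kappa,\varepsilon)$ be the least $Q$ such that some randomized algorithm, making at most $Q$ queries on every run, samples every such $\pi$ to total variation error $\varepsilon$. Define $Q_d^{\rm PI}(\kappa,\varepsilon)$ likewise, using $C_{\rm PI}$.

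Clearly $Q_d^{\rm LS}\le Q_d^{\rm PI}$. Computation between queries is free. Our lower bounds hold for every local oracle, that is, one whose answer at $x$ is the same for any two potentials that agree near $x$.

If $\nabla V$ is $\beta$-Lipschitz, then $V(x/\sqrt\beta)$ has a $1$-Lipschitz gradient and both constants are multiplied by $\beta$. It therefore suffices to construct hard potentials with Hessian bounded by a constant.

### 2.3 Related works

The closest result is the lower bound of Zhou and Suzuki [17], which gives $\Omega(\kappa)$ queries at accuracy $1/10$ when $d\gtrsim\log^2\kappa$. We reduce the dimension to seven and raise the bound to $\Omega(\kappa\log\log\kappa)$, with a constant independent of $d$.

Our main upper bound is the proximal sampler of Lee, Shen and Tian [11], with the convergence theorems of Chen, Chewi, Salim and Wibisono [4]. We add only a query count that loses no logarithm. The double logarithm is familiar from log-Sobolev mixing bounds for finite chains [8].

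Several ingredients of the lower bounds have precedents:

- Hiding mass in a small bump is used for non-log-concave sampling in [6, 9]. Appendix B.4 follows that idea.
- Revealing an instance one stage at a time is standard in optimization [3].
- Lemma A.2 is a form of the usual decomposition into local inequalities and differences of means [10, 12].
- Lemma A.3 adapts the polynomial method for decision trees [14]. It is related to the link between Bernoulli factories and polynomial approximation [13].

Gradient descent was recently shown to be optimal for finding stationary points in constant dimension [18, 19]. Those lower bounds do not apply here, since our sampler is given a global minimizer.

## 3 Query complexity results

The table summarizes the results for fixed $d$.

| Inequality | Dimension | Error | Query complexity |
|---|---|---|---|
| Log-Sobolev | $d\ge7$ | $1/\log\kappa\le\varepsilon\le1/2$ | $\Theta(\kappa\log\log\kappa)$ |
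| Poincaré | $d\ge7$ | $e^{-\kappa^{1/5}}\le\varepsilon\le1/2$ | $\Theta(\kappa\log(\kappa/\varepsilon))$ |
| Either | $d\ge1$ | $0<\varepsilon\le1/16$ | $\min\{\kappa^{d/2},\kappa\ell\}+\ell/\log\ell$, up to powers of $\log\kappa$ |

The first two rows combine Proposition 3.1 with Theorems 3.3 and 3.4. The last row is Theorem 3.5.

### 3.1 Upper bounds

One query lets us normalize $V(0)=0$. Put $Z=\int e^{-V}$. Smoothness gives $Z\ge c$. Each coordinate has variance at most $\kappa$, so some ball of radius $\sqrt{2d\kappa}$ carries half of $\pi$. Since $e^{-V}\le1$,
$$c\le Z\le C\kappa^{d/2}.\tag{1}$$

**Proposition 3.1.** *For $0<\varepsilon\le1/2$,*
$$Q_d^{\rm LS}\le C\kappa(\log\log\kappa+\ell),\qquad Q_d^{\rm PI}\le C\kappa(\log\kappa+\ell).$$

*Proof.* One step of the proximal sampler from $x$ draws $y=x+\xi/\sqrt2$, with $\xi$ standard Gaussian. It then draws $x'$ with density proportional to $e^{-W}$, where $W(z)=V(z)+|z-y|^2$. By [4], $n$ steps multiply the KL divergence from $\pi$ by at most $(1+1/(2\kappa))^{-2n}$ if $C_{\rm LS}\le\kappa$. The same bound holds for the $\chi^2$ divergence if $C_{\rm PI}\le\kappa$.

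Start uniformly in the unit ball. By (1), the two initial divergences are at most $C\log\kappa$ and $C\kappa^{d/2}$. Thus some $n\ge\log(2/\varepsilon)$ of the stated order gives error $\varepsilon/2$. We show that $Cn$ queries suffice.

The function $W$ is $1$-strongly convex and $3$-smooth. Gradient descent from $y$ finds $\hat z$ with $|\nabla W(\hat z)|\le1$ in at most $C(1+|\nabla V(y)|^2)$ queries. The strong convexity bound at $\hat z$ gives a Gaussian envelope for $e^{-W}$ with acceptance probability at least $c$. Rejection sampling therefore produces $x'$ exactly, in a geometric number $G$ of trials.

Let $z$ minimize $W$, and put $g=\nabla V(z)$ and $\zeta=x'-z$. Then $y-z=g/2$ and $|\nabla V(y)|\le\frac32|g|$. The conditional density of $\zeta$ is at most $Ce^{-|\zeta|^2/2}$. Expanding $V$ around $z$ gives
$$V(x')-V(x)\le g\cdot(x'-x)+\tfrac12|\zeta|^2+\tfrac12|x-z|^2\le-\tfrac14|g|^2+C(|\xi|^2+|\zeta|^2).$$
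Sum over the steps, using $V\ge0$ and that the initial value is at most $1/2$. The total number of queries is at most
$$C\sum_{i=1}^n\bigl(1+|\xi_i|^2+|\zeta_i|^2+G_i\bigr).$$
A small constant multiple of each summand has a bounded exponential moment, conditionally on earlier steps. Hence the total exceeds $C'n$ with probability at most $e^{-n}\le\varepsilon/2$. Stop the algorithm at that budget. ∎

In the lowest dimensions, or at very high accuracy, it is better to tabulate the potential.

**Proposition 3.2.** *For $0<\varepsilon\le1/2$ and $0<\eta\le1/3$,*
$$Q_d^{\rm PI}\le C\left(\frac{\sqrt\kappa\,\log(\kappa/\eta)}{\eta}\right)^d+\left\lceil\frac{\ell}{\log(1/\eta)}\right\rceil.$$

*Proof.* Let $\bar x$ be the mean of $\pi$. Smoothness, Jensen's inequality and exponential concentration (fact (F4) in Appendix A.1) give
$$e^{-V(x)}\le C\int_{B(x,1)}e^{-V}\le CZe^{-c|x-\bar x|/\sqrt\kappa}.$$
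At $x=0$ this says $e^{c|\bar x|/\sqrt\kappa}\le CZ$. By (1), therefore, $e^{-V(x)}\le C\kappa^de^{-c|x|/\sqrt\kappa}$. Use this envelope outside a centered cube of side $C\sqrt\kappa\log(\kappa/\eta)$, where its integral is at most $\eta^2Z$.

Divide the cube into cells of diameter at most $\eta$ and query their centers. On the cell centered at $z$, use the envelope
$$\exp\bigl(-V(z)-\nabla V(z)\cdot(x-z)+\eta^2/2\bigr).$$
It lies between $e^{-V}$ and $e^{\eta^2}e^{-V}$. A proposal from the combined envelope is rejected with probability at most $3\eta^2\le\eta$. The stated number of trials therefore fails with probability at most $\varepsilon$. ∎

### 3.2 Hard regime from dimension seven

The constants in the next two theorems are absolute.

**Theorem 3.3.** *For every $d\ge7$,*
$$Q_d^{\rm LS}(\kappa,1/2)\ge c\,\kappa\log\log\kappa,\qquad Q_d^{\rm PI}(\kappa,1/2)\ge c\,\kappa\log\kappa .$$

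*Proof sketch.* We use a chain of about $\log\kappa$ thin three-dimensional sheets with geometrically increasing masses. Each sheet is centered at a random point of its predecessor and has a random orientation. Searching a sheet of radius $R$ for the next one takes order $R^3$ queries. Three-dimensional diffusion is transient, so each junction has bounded resistance and the Poincaré constant is also $O(R^3)$.

We may thus take $R^3\asymp\kappa$ for every sheet. A log-Sobolev inequality allows $R^3\asymp\kappa/i$ for the $i$-th sheet from the end, and these search costs sum to order $\kappa\log\log\kappa$. The full proof is in Appendices B.1 and B.2. ∎

**Theorem 3.4.** *For every $d\ge7$ and $\exp(-\kappa^{1/5})\le\varepsilon\le1/16$,*
$$Q_d^{\rm PI}(\kappa,\varepsilon)\ge c\,\kappa\ell,\qquad Q_d^{\rm LS}(\kappa,\varepsilon)\ge c\,\kappa\ell/\log\ell .$$

*Proof sketch.* Attach any subset of $k\asymp\ell$ hidden sheets to one known sheet. The probability of the known part depends on the subset through the normalizing constant, and its $k$-th mixed difference is at least $e^{-O(k)}$. A run of the sampler contributes to this difference only if it visits the positions of all $k$ hidden sheets. This is too unlikely unless the sampler pays a constant fraction of the search cost for each. See Appendices A.2 and B.3. ∎

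### 3.3 All dimensions and accuracies

**Theorem 3.5.** *Fix $d\ge1$ and let $0<\varepsilon\le1/16$. With $\Phi=\min\{\kappa^{d/2},\kappa\ell\}+\ell/\log\ell$,*
$$(\log\kappa)^{-C}\,\Phi\le Q_d^{\rm LS}(\kappa,\varepsilon)\le Q_d^{\rm PI}(\kappa,\varepsilon)\le(\log\kappa)^{C}\,\Phi .$$

The proof is in Appendix B.4. In particular, already in the plane, relaxing strong log-concavity to a log-Sobolev inequality raises the constant-accuracy complexity from $\Theta(\log\kappa)$ to $\kappa^{1+o(1)}$.

## 4 Discussion

In fixed dimension $d\ge7$, the mixing bound supplied by either inequality equals the query complexity at constant accuracy, up to a constant factor. For the Poincaré class, this remains true down to stretched-exponential error.

Two gaps remain. For the log-Sobolev class, our upper and lower bounds on the accuracy term differ by a factor $\log\log(1/\varepsilon)$. The loss arises because each of the $k$ hidden sheets has mass about $1/k$, and the inequality forces faster escape from small sets. For $d\le6$, and for errors below $\exp(-\kappa^{1/5})$, we leave the powers of $\log\kappa$ undetermined.

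The accuracy lower bounds concern a fixed query budget. If only the expected number of queries is counted, the untruncated sampler of Proposition 3.2 is exact at finite cost. The results are asymptotic, and the constants in our constructions are large.

## A Auxiliary statements

### A.1 Functional inequalities

We use the following standard facts. See [2] for the first four and [15] for the last.

- **(F1)** A $\lambda$-strongly log-concave measure on a convex set has $C_{\rm LS}\le1/\lambda$.
- **(F2)** Reweighting by a factor in $[a,b]$ multiplies $C_{\rm LS}$ by at most $b/a$. Taking an $L$-Lipschitz image multiplies it by at most $L^2$. For a product measure, each of $C_{\rm PI}$ and $C_{\rm LS}$ is the maximum over the factors.
- **(F3)** For every real $\lambda$, $\operatorname{Ent}_\mu(f^2)\le\operatorname{Ent}_\mu((f-\lambda)^2)+2\mu((f-\lambda)^2)$. This is Rothaus's lemma.
- **(F4)** If $C_{\rm PI}(\mu)\le\kappa$ and $f$ is $1$-Lipschitz, then $\mu(|f-\mu f|\ge t\sqrt\kappa)\le Ce^{-ct}$.
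- **(F5)** The uniform measure on a convex body $K$ has $C_{\rm PI}\le\operatorname{diam}(K)^2$.

By Jensen's inequality, probability measures with $\mu'\le A\mu$ satisfy
$$(\mu'f-\mu f)^2\le A\operatorname{Var}_\mu f.\tag{2}$$

**Lemma A.1.** *If $K_0\subset\dots\subset K_n$ are convex bodies with consecutive volume ratios at most $A$, then*
$$|f_{K_0}-f_{K_n}|\le\sqrt A\,\sum_{i=1}^n\frac{\operatorname{diam}K_i}{\sqrt{\operatorname{vol}K_i}}\left(\int_{K_n}|\nabla f|^2\right)^{1/2}.$$

*Proof.* Apply (2) and (F5) to consecutive bodies and sum. ∎

**Lemma A.2 (Mixtures).** *Let $p=\sum_jg_j$ be a finite sum of nonnegative functions. Put $M_j=\int g_j$, $\mu_j=g_j/M_j$, $Z=\sum_jM_j$, $\pi=p/Z$ and $L_j=2+\log(Z/M_j)$. If $C_{\rm LS}(\mu_j)\le\Lambda$ for all $j$, then for every $f$ and every real $\lambda$,*
$$Z\operatorname{Var}_\pi f\le\Lambda\,\mathcal E_p(f)+\sum_jM_j(\mu_jf-\lambda)^2,$$
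$$Z\operatorname{Ent}_\pi(f^2)\le\Lambda\bigl(2+\max_jL_j\bigr)\mathcal E_p(f)+\sum_jM_jL_j(\mu_jf-\lambda)^2 .$$

*Proof.* Put $F=f-\lambda$. The Poincaré inequality for $\mu_j$ gives
$$M_j\mu_j(F^2)\le\Lambda\mathcal E_{g_j}(f)+M_j(\mu_jf-\lambda)^2.\tag{3}$$
Summing proves the first claim. For the second, write
$$Z\operatorname{Ent}_\pi(F^2)=\sum_jM_j\operatorname{Ent}_{\mu_j}(F^2)+\sum_jM_j\mu_j(F^2)\log\frac{\mu_j(F^2)}{\pi(F^2)} .$$
The first sum is at most $2\Lambda\mathcal E_p(f)$. The ratio inside the logarithm is at most $Z/M_j$. Now apply (F3) and (3). ∎

Every hard density $p$ below is positive and $C^2$, and is a multiple of $e^{-|x|^2/D^2}$ outside a ball $B(0,D)$ with $D\ge1$. Since
$$\nabla^2(-\log p)=\frac{\nabla p\nabla p^\top}{p^2}-\frac{\nabla^2p}{p},$$
the potential $-\log p$ has bounded Hessian as soon as
$$[p]\le Cp\quad\text{on }B(0,D).\tag{4}$$

### A.2 Lower bounds from mixed differences

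**Lemma A.3.** *Let $b>0$ be a fixed integrable function and let $U_1,\dots,U_k$ be fixed disjoint sets. Let $g_1,\dots,g_k\ge0$ be independent random functions, each of integral $M$. Suppose that $\operatorname{supp}g_i\subset U_i$ and $\Pr(x\in\operatorname{supp}g_i)\le h$ for all $x$. Put*
$$\theta=\frac1M\int b,\qquad p_S=b+\sum_{i\in S}g_i\quad(S\subset[k]).$$
*Suppose a $Q$-query algorithm with a local oracle has error at most $\varepsilon$ on every realization of every potential $-\log p_S$. Then*
$$2^k\left(\binom{Q+1}{k}h^k+\varepsilon\right)\ge\prod_{i=1}^k\frac{i}{\theta+i}.\tag{5}$$
*In particular, if $\theta\le2k$ and $\varepsilon\le16^{-k}$, then $Q+1\ge k/(16eh)$.*

*Proof.* Run the algorithm on all the $p_S$ with the same seed, and count its output $X_S$ as one more query. Let $Y_S=b(X_S)/p_S(X_S)\in[0,1]$. The error guarantee gives
$$\left|\mathbb EY_S-\frac{\theta}{\theta+|S|}\right|\le\varepsilon .$$
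Moreover,
$$\sum_S(-1)^{|S|}\frac{\theta}{\theta+|S|}=\theta\int_0^1t^{\theta-1}(1-t)^k\,dt=\prod_{i=1}^k\frac{i}{\theta+i}.$$

Call the run on $S$ *complete* if it queries $\operatorname{supp}g_i$ for every $i\in[k]$, whether or not $i\in S$. For an incomplete run, let $i$ be the least index missed. Adding $i$ to $S$, or removing it, does not change the density near any query. It therefore preserves the run, the value $Y_S$ and the index $i$. Thus incomplete runs cancel in pairs in $\sum_S(-1)^{|S|}Y_S$.

To prove (5), it remains to show that the run on a fixed $S$ is complete with probability at most $\binom{Q+1}{k}h^k$. In a complete run, let $n_i$ count the queries in $U_i$ up to and including the first one in $\operatorname{supp}g_i$. These are positive integers with sum at most $Q+1$, so there are $\binom{Q+1}{k}$ possible tuples.

Fix a tuple. Consider a modified run that treats $g_i$ as zero until the $n_i$-th query in $U_i$, and draws $g_i$ at that moment. Each of these $k$ designated queries lands in the corresponding support with conditional probability at most $h$. If the true run has the fixed tuple, then the two runs coincide and all $k$ designated queries succeed. The tuple therefore has probability at most $h^k$.

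Finally, if $\theta\le2k$, the right side of (5) is at least $\binom{3k}{k}^{-1}\ge2\cdot8^{-k}$. With $\varepsilon\le16^{-k}$ we obtain $(e(Q+1)h/k)^k\ge16^{-k}$. ∎

## B Deferred Proofs

Throughout, $m=24^3$ and $\psi(z)=(1-|z|^2)_+^m$, in any dimension. This function is $C^2$, and $\nabla^2(-\log\psi)\succeq2mI$ on the open unit ball.

It suffices to prove Theorems 3.3 and 3.4 for $d=7$. Indeed, a hard target can be multiplied by a standard Gaussian in the remaining coordinates. By (F2) it stays in the class, and a sampler for the product gives a sampler for its first factor.

### B.1 Sheets and spikes

Write $x=(u,v)\in\mathbb R^3\times\mathbb R^4$. For large $R$, the *sheet* of radius $R$ is
$$q_R(u,v)=\psi(u/R)\,\psi\bigl(v/\rho(u)\bigr)\,\langle v\rangle^{-6},\qquad\rho(u)=2\langle u\rangle^{1/24}.$$
Its support is narrow near the center, which makes it hard to find. Farther out it decays only polynomially in $v$, which lets us attach another sheet there while keeping the potential smooth.

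Let $K(u_0,r)=\{|u-u_0|\le r,\ |v|\le1\}$. For $r\ge1$ this body has diameter $\asymp r$ and volume $\asymp r^3$. Apply Lemma A.1 to the unit ball at $a=(u_0,0)$, followed by these bodies at radii $1,2,4,\dots,r$. Since $\sum_i2^{-i/2}<\infty$,
$$(f_a-f_{K(u_0,r)})^2\le C\int_{K(u_0,r)}|\nabla f|^2.\tag{6}$$

**Lemma B.1 (Sheets).** *Let $\mu\propto q_R$ and $a=(u_0,0)$.*

1. *We have $q_R\le q_R(0)=1$, $\operatorname{supp}q_R\subset B(0,2R)$ and $\int q_R\asymp R^3$. Also $q_R\ge c$ on $K(0,3R/4)$.*
2. *$C_{\rm LS}(\mu)\le CR^{9/4}$.*
3. *If $|u_0|\le R/2$, then $(f_a-\mu f)^2\le C\mathcal E_{q_R}(f)$.*
4. *$[q_R](x)\le Cq_R(x)+C\langle x\rangle^{-576}$ for all $x$.*
5. *If $R/4\le|u_0|\le R/2$, then $\langle x-a\rangle^{-576}\le C(q_R(x)+R^{-24})$ for all $x$.*

*Proof.* Part 1 follows from the definition and the integrability of $\langle v\rangle^{-6}$ on $\mathbb R^4$.

For part 2, the map $(y,z)\mapsto(Ry,\rho(Ry)z)$ is $CR$-Lipschitz on the product of the two unit balls. The pullback of $\mu$ has density proportional to
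$$\psi(y)\psi(z)\cdot\rho^4\langle\rho z\rangle^{-6},\qquad\rho=\rho(Ry).$$
The factor $\rho^4\langle\rho z\rangle^{-6}$ lies between $cR^{-2/24}$ and $CR^{4/24}$. Apply (F1) and (F2).

For part 3, take $K=K(u_0,R/4)$, on which $q_R\ge c$. By (6), $(f_a-f_K)^2\le C\mathcal E_{q_R}(f)$. By (2) and part 2,
$$(f_K-\mu f)^2\le C\operatorname{Var}_\mu f\le CR^{9/4-3}\mathcal E_{q_R}(f).$$

For part 4, note that $[q_R]=0$ wherever $q_R=0$. Elsewhere $q_R=w^m\langle v\rangle^{-6}$, where $w=(1-|u|^2/R^2)(1-|v|^2/\rho^2)$. Since $|v|\le\rho\le\min(R,2\langle u\rangle)$, differentiation gives $|\nabla w|\le C/\rho$ and $\|\nabla^2w\|\le C/\rho^2$. By Young's inequality,
$$[w^m]\le C(w^{m-1}\rho^{-1}+w^{m-2}\rho^{-2})\le C(w^m+\rho^{-m}).$$
Also $[\langle v\rangle^{-6}]\le C\langle v\rangle^{-6}$, and $\rho^{-m}\le C\langle x\rangle^{-576}$ on the support. The product rule gives the claim.

For part 5, suppose first that $|x-a|\le R^{1/24}/2$. Then $R/8\le|u|\le3R/4$ and $|v|\le\rho(u)/2$, so $q_R(x)\ge c\langle x-a\rangle^{-6}$. Otherwise $\langle x-a\rangle^{-576}\le CR^{-24}$. ∎

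**Lemma B.2 (Hiding).** *Let $a$ be a random point and $O$ an independent Haar orthogonal matrix. Let $N$ be the closed $1$-neighborhood of $a+O\operatorname{supp}q_R$. For every $x$ and $r\ge1$:*

1. *If $a$ has density at most $Cr^{-3}$ on a fixed three-dimensional plane, then $\Pr(x\in N)\le Cr^{-3}$.*
2. *If $a$ has density at most $Cr^{-7}$ on $\mathbb R^7$, then $\Pr(x\in N)\le Cr^{-23/6}$.*

*Proof.* If $x\in N$, the last four coordinates of $O^\top(x-a)$ have norm at most $C\langle x-a\rangle^{1/24}$. The last four coordinates of a uniform unit vector in $\mathbb R^7$ have norm at most $t$ with probability at most $Ct^4$. Hence
$$\Pr(x\in N\mid a)\le C\langle x-a\rangle^{-23/6}.$$
Since $23/6>3$, the right side has bounded integral over any three-dimensional plane. This proves part 1. For part 2, integrate over $|x-a|\le r$ and use the pointwise bound elsewhere. ∎

We also need a positive background that places the mode at the origin. For $D=2^I$, define the *spike* $s=\sum_{i=0}^Is_i$ by
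$$s_i(x)=2^{-8i}\psi(x/2^{i+1})\quad(0\le i<I),\qquad s_I(x)=D^{-8}e^{-|x|^2/D^2}.$$

**Lemma B.3 (Spike).** *The spike is maximal at $0$, has integral $\asymp1$, and satisfies $s(x)\le s(0)-1/2$ for $|x|\ge1$. On $B(0,D)$ it satisfies $s\ge c\langle x\rangle^{-8}$ and $[s]\le Cs$. Its normalization has $C_{\rm LS}\le CD^2I^2$.*

*Proof.* Each $s_i$ is radially nonincreasing and has mass $M_i\asymp2^{-i}$. Also $s_0(0)=1$, while $s_0\le1/2$ for $|x|\ge1$. On $B(0,2^i)$ we have $s_i\ge c2^{-8i}$. This gives the lower bound on $s$, and also $s_{i-1}+[s_{i-1}]\le Cs_i$. Finally, $[s_I]\le Cs_I$ on $B(0,D)$.

By (F1), each $\mu_i\propto s_i$ has $C_{\rm LS}\le CD^2$. Since $\mu_{i-1}\le C\mu_i$, inequality (2) gives
$$|\mu_{i-1}f-\mu_if|\le CD\,2^{i/2}\mathcal E_s(f)^{1/2}.$$
Summing yields $M_i(\mu_if-\mu_0f)^2\le CD^2\mathcal E_s(f)$. Apply Lemma A.2 with $\lambda=\mu_0f$ and $L_i\le CI$. ∎

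In the next two subsections, $T$ is large, $D$ is the power of two in $[T^{0.45},2T^{0.45})$, and $\Lambda=T^{0.95}$. All sheet radii lie between $T^{1/4}$ and $CT^{5/12}$. Consequently, the spike and all sheets have log-Sobolev constant at most $\Lambda$. Each radius $R$ also satisfies
$$R^{-24}+\langle x\rangle^{-576}\le Cs(x)\quad\text{on }B(0,D).\tag{7}$$
If $g_0$ is a multiple of $s$, with mass $M_0$ and normalization $\mu_0$, then (2) gives
$$M_0(\mu_0f-f_0)^2\le C\Lambda\,\mathcal E_{g_0}(f).\tag{8}$$

### B.2 Hardness at constant accuracy

*Proof of Theorem 3.3.* Let $J=\lfloor\frac12\log_4T\rfloor$. For $1\le j\le J$, set
$$R_j^3=T\quad\text{(Poincaré case)},\qquad R_j^3=\frac{T}{J-j+1}\quad\text{(log-Sobolev case)}.$$
Let $O_1$ be the identity. Independently draw Haar orthogonal matrices $O_2,\dots,O_J$ and vectors $u_j$ uniform on $\{R_j/4\le|u|\le R_j/2\}\subset\mathbb R^3$. Put $a_1=0$ and $a_{j+1}=a_j+O_j(u_j,0)$. Define
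$$g_0=4^{J+1}s,\qquad g_j(x)=4^jq_{R_j}\bigl(O_j^\top(x-a_j)\bigr),\qquad p=\sum_{j=0}^Jg_j .$$
All sheets lie inside $B(0,D)$. In the notation of Lemma A.2, $M_0\asymp4^J\le\sqrt T$, $M_j\asymp4^jR_j^3$ for $j\ge1$, and $Z\asymp4^JT$.

**Smoothness.** By parts 4 and 5 of Lemma B.1, for $j\ge2$,
$$[g_j]\le C\bigl(g_j+g_{j-1}+4^jR_{j-1}^{-24}\bigr).$$
Also $[g_1]\le C(g_1+\langle x\rangle^{-576})$. Summing, and using (7) and Lemma B.3, proves (4). This does not require the sheets to be disjoint.

**Functional inequalities.** Put $e_j=\mathcal E_{g_j}(f)$ and $\lambda=\mu_Jf$. By part 3 of Lemma B.1, both $f_{a_j}$ and $f_{a_{j+1}}$ are within $C2^{-j}\sqrt{e_j}$ of $\mu_jf$. Hence, for $j\ge1$,
$$|\mu_jf-\lambda|+|f_{a_j}-\lambda|\le C\sum_{i\ge j}2^{-i}\sqrt{e_i}.\tag{9}$$
We have $L_j\le C(J-j+1)$ for $j\ge1$, and $L_0\le C\log T$. Let $W_j=M_j$ in the Poincaré case and $W_j=M_jL_j$ in the log-Sobolev case. Our choice of radii gives $W_j\le C4^jT$ for $j\ge1$ in both cases. By (9) and Young's convolution inequality,
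$$\sum_{j\ge1}W_j(\mu_jf-\lambda)^2\le CT\sum_{j\ge1}\Bigl(\sum_{i\ge j}2^{j-i}\sqrt{e_i}\Bigr)^2\le CT\,\mathcal E_p(f).$$
By (8) and (9),
$$W_0(\mu_0f-\lambda)^2\le C(\Lambda+\sqrt T)\log T\;\mathcal E_p(f).$$
Lemma A.2 now bounds the relevant constant by $CT$, for every realization.

**The mode.** Let $N_j$ be the closed $1$-neighborhood of $\operatorname{supp}g_j$. Let $\mathcal F_j$ be generated by $O_1,\dots,O_j$ and $u_1,\dots,u_{j-1}$, so that it determines $g_1,\dots,g_j$.

Given $\mathcal F_j$, the center $a_{j+1}$ is uniform on a three-dimensional shell. For $i\ge j+2$, the increment $a_i-a_{i-1}$ is independent of $(\mathcal F_j,a_{i-1})$ and has density at most $CR_{i-1}^{-7}$ on $\mathbb R^7$. Since $R_{i-1}^3\ge T/J$ and $23/18>5/4$, Lemma B.2 gives, for every $\mathcal F_j$-measurable point $x$,
$$\Pr(x\in N_{j+1}\mid\mathcal F_j)\le CR_j^{-3},\qquad\Pr(x\in N_i\mid\mathcal F_j)\le CT^{-5/4}\quad(i\ge j+2).\tag{10}$$

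In particular, with probability $1-o(1)$ the origin lies in none of $N_2,\dots,N_J$. On that event $p=g_0+g_1$ on the unit ball, and both terms are maximal at $0$. Outside the unit ball, $g_0$ has dropped by at least $2\cdot4^J$, while the sheets contribute at most $\frac43\cdot4^J$. Thus $0$ is a global mode with probability $1-o(1)$.

**Queries.** Fix the seed of a $Q$-query algorithm. Treat its output as query $Q+1$, and continue with dummy queries afterwards. Put $n_j=\lfloor c_1R_j^3\rfloor$ for a small constant $c_1$.

We simulate the algorithm while maintaining a *level*, initially $1$. A query made at level $j<J$ raises the level to $j+1$ if it lies in $N_{j+1}$, or if it is the $n_j$-th query at that level. The query is then answered using $g_0+\dots+g_{j'}$, where $j'$ is the updated level. A query made at level $j$ is a *shortcut* if it lies in some $N_i$ with $i\ge j+2$. Until a shortcut occurs, the simulation agrees with the true run.

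The queries made at level $j$ form a prefix of an $\mathcal F_j$-measurable list of $n_j$ points, namely those the algorithm would ask if the level stayed at $j$. We can therefore apply (10) to this list. The probability of any shortcut is at most $CJ^2T^{-1/4}=o(1)$. If $c_1$ is small, each level $j<J$ lasts for fewer than $n_j$ queries with probability at most $1/20$.

Choose $J'=J-j_0$, with $j_0$ a constant large enough that $g_0,\dots,g_{J'}$ carry at most a tenth of the mass. Let $n=\sum_{j<J'}n_j$. By Markov's inequality, with probability at least $9/10$ the levels below $J'$ together last at least $n/2$ queries.

Suppose $Q+1\le n/2$. Averaging over the instance and the seed, the output lies in $\bigcup_{i>J'}\operatorname{supp}g_i$ with probability at most $1/10+o(1)$. This set has target probability at least $9/10$. A sampler with error $1/2$ must therefore land in it with probability at least $2/5-o(1)$, a contradiction.

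Hence $Q+1>n/2$. In the Poincaré case $n\asymp TJ$, and in the log-Sobolev case $n\asymp T\log J$. Taking $T=\kappa/C$ proves both bounds. ∎

### B.3 Hardness at high accuracy

*Proof of Theorem 3.4.* Let $1\le k\le T^{1/4}$, $R=T^{1/3}$ and $R_*=C_0k^{1/3}R$. For a sufficiently large constant $C_0\ge15$, there are points $z_1,\dots,z_k\in\mathbb R^3$ at mutual distance more than $8R$ with $R_*/3\le|z_i|\le2R_*/5$. The balls $U_i=B((z_i,0),4R)$ are disjoint and avoid the unit ball.

Independently draw $u_i$ uniformly from $B(z_i,R)\subset\mathbb R^3$ and Haar orthogonal matrices $O_i$. Put $a_i=(u_i,0)$, so that $R_*/4\le|a_i|\le R_*/2$. Define
$$b=4Hs+q_{R_*},\qquad g_i(x)=Hq_R\bigl(O_i^\top(x-a_i)\bigr).$$
Each $g_i$ is supported in $U_i$ and has mass $M\asymp HT$. Fix the constant $H$ so large that $\theta=\int b/M\le2k$ for all large $T$. By Lemma B.2, we may take $h=C/T$ in Lemma A.3. We now check that every $p_S=b+\sum_{i\in S}g_i$ is admissible.

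**Mode and smoothness.** On the unit ball $p_S=b$, which is maximal at $0$. Outside it, $4Hs$ has dropped by at least $2H$, and the hidden sheets add at most $H$. So $0$ is a global mode.

All sheets lie in $B(0,D)$, and at most one hidden sheet is present at any point. Lemma B.1 and (7) give, on $B(0,D)$,
$$[q_{R_*}]\le C(q_{R_*}+s),\qquad[g_i]\le C(g_i+q_{R_*}+s).$$
This proves (4).

**Functional inequalities.** Apply Lemma A.2 to the spike, the known sheet and the hidden sheets. Let $\lambda$ be the mean of $f$ under the known sheet, so that this sheet contributes no mean difference.

The bodies $K_i=K(u_i,R)\subset U_i$ are disjoint and have volume $\asymp T$, and $q_{R_*}\ge c$ on each of them. Part 3 of Lemma B.1 and (6) give
$$\sum_{i\in S}\Bigl((\mu_if-f_{a_i})^2+(f_{a_i}-f_{K_i})^2\Bigr)\le C\mathcal E_{p_S}(f).$$
Also
$$T\sum_{i\in S}(f_{K_i}-\lambda)^2\le C\int(f-\lambda)^2q_{R_*}\le C\Lambda\,\mathcal E_{p_S}(f).$$
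Thus $\sum_{i\in S}M(\mu_if-\lambda)^2\le CT\mathcal E_{p_S}(f)$. The corresponding term for the spike is at most $C\Lambda\mathcal E_{p_S}(f)$, by (8) and part 3 of Lemma B.1.

The hidden sheets have $L_i\le C\log(2k)$, and every component has $L_j\le C\log T$. Therefore
$$C_{\rm PI}\le CT,\qquad C_{\rm LS}\le CT\log(2k).$$

**Queries.** Take $k=\lfloor\ell/\log16\rfloor$. Set $T=\kappa/C$ in the Poincaré case and $T=\kappa/(C\log(2k))$ in the log-Sobolev case. Since $\ell\le\kappa^{1/5}$, we have $k\le T^{1/4}$. Lemma A.3 gives $Q+1\ge ckT$, which proves both bounds. ∎

### B.4 Bounds in every dimension

*Proof of Theorem 3.5.* **Upper bound.** Proposition 3.1 gives $Q_d^{\rm PI}\le C\kappa\ell\log\kappa$. In Proposition 3.2, take $\eta=1/3$ if $\ell\le\kappa^{2d}$, and $\eta=\ell^{-1/(4d)}$ otherwise. Either choice gives
$$Q_d^{\rm PI}\le(\log\kappa)^C\bigl(\kappa^{d/2}+\ell/\log\ell\bigr).$$
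The smaller of the two bounds is at most $(\log\kappa)^C\Phi$.

**The first term of the lower bound.** Let $t$ be large and $k\ge1$. Choose disjoint cubes $U_0,\dots,U_k$ of side $t$ inside $B(0,D)$, where $D=C_0k^{1/d}t$ and $U_0$ is centered at $a_0=0$. For $i\ge1$, draw $a_i$ independently and uniformly from the cube of side $t/3$ concentric with $U_i$. With $H=C_1t^d$ and $r=2\log H$, put
$$g_i(x)=He^{-\langle x-a_i\rangle}\psi\bigl((x-a_i)/r\bigr),\qquad b(x)=e^{-|x|^2/D^2}+g_0(x).$$
Each bump $g_i$ is supported in $U_i$ and has mass $M\asymp H$. For large $C_1$ we have $\theta\le2k$. We may take $h=C(r/t)^d$.

The bumps are disjoint translates of one radially decreasing function, so the origin is a mode of every $p_S$. Within distance $r/2$ of $a_i$ we have $[g_i]\le Cg_i$, and elsewhere $[g_i]\le CHe^{-r/2}=C$. The Gaussian term is at least $1/e$ on $B(0,D)$, so (4) holds.

By (F1), every component has $C_{\rm LS}\le D^2$. Let $\lambda$ be the mean of $f$ under the Gaussian component, and write
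$$\mu_if-\lambda=(\mu_if-f_{a_i})+(f_{a_i}-f_{U_i})+(f_{U_i}-\lambda).$$
Square each difference, multiply by $M$, and sum over $i\in S\cup\{0\}$.

- The first differences contribute at most $CD^2\mathcal E_{p_S}(f)$, by (2).
- The second contribute at most $Ct^{\max(d,2)}\log^2t\;\mathcal E_{p_S}(f)$. This is Lemma A.1, applied to dyadic balls around $a_i$ followed by $U_i$.
- The third contribute at most $CD^2\mathcal E_{p_S}(f)$, by disjointness and the Gaussian Poincaré inequality.

All $L_j$ are at most $C\log(2k)$, so Lemma A.2 yields
$$C_{\rm LS}\le C\log(2k)\bigl(k^{2/d}t^2+t^{\max(d,2)}\log^2t\bigr).$$
Set $T=\kappa/(C\log^3\kappa)$ and $t=T^{1/\max(d,2)}$. Take $k=1$ if $d\le2$, and $k=\lfloor\min\{\ell/\log16,\ T^{d/2-1}\}\rfloor$ otherwise. The instances are then admissible, and Lemma A.3 gives
$$Q+1\ge ck(t/r)^d\ge(\log\kappa)^{-C}\min\{\kappa^{d/2},\kappa\ell\}.$$

**The second term.** Given a $Q$-query sampler, let $k=Q+2$. Choose $k$ disjoint closed balls $B(a_i,r)$ in $\{1\le|x|\le2\}$, with $r\asymp k^{-1/d}$ and $r\le1/4$. Put
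$$b(x)=e^{-|x|^2/4},\qquad g_i(x)=r^2\psi\bigl((x-a_i)/r\bigr).$$
Every $p_S$ has a mode at $0$, because $e^{-1/4}+1/16<1$. It satisfies (4) with $D=2$, and it has $C_{\rm LS}\le C$ by (F1) and (F2). Moreover $\theta\le Cr^{-d-2}\le Ck^3$.

The binomial coefficient in (5) vanishes for this $k$. Hence
$$\varepsilon\ge\bigl(2(\theta+1)\bigr)^{-k}\ge e^{-Ck\log k},$$
and so $Q+2\ge c\,\ell/\log\ell$. Combining the two lower bounds completes the proof. ∎
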